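# Minimax Analysis of Localized Ensemble Kalman Updates: Ensemble Size Linear in the Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localization allows ensemble Kalman updates to use far fewer particles than there are unknowns. When the positions of the large correlations are unknown, existing guarantees rely on operator-norm covariance estimation and require an ensemble size quadratic in the row sparsity. This paper shows that linear dependence suffices and is optimal. For effective dimension $r$, row sparsity $s\le r$, and data generated by the Bayesian model, an ensemble of order $\varepsilon^{-2}s\log(er/s)$ is necessary and sufficient for relative accuracy $\varepsilon$. This holds for the posterior mean in linear problems and for mean-field particle updates with Lipschitz forward models. Under $\ell_q$ sparsity, the exponent $(1-q)/2$ in the convergence rate of Al-Ghattas and Sanz-Alonso improves to the optimal $(2-q)/4$. We also show that their exponent cannot be improved for adversarial data.

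## 1 Introduction

An ensemble Kalman update estimates a gain matrix from $N$ prior samples and uses it to move those samples toward the data. Each sample costs a model evaluation, so it is important to know how small $N$ can be. Al-Ghattas and Sanz-Alonso [1] gave non-asymptotic sufficient conditions based on two features of the prior: spectrum decay, measured by an effective dimension $r$, and approximate sparsity, which can be exploited by thresholding the sample covariances.

Their bounds multiply an operator-norm covariance error by the length of the innovation, the vector to which the gain is applied. Suppose that there are about $r$ variables and observations of comparable variance, and that each covariance row has $s$ nonzero entries. Their theory then guarantees relative accuracy $\varepsilon$ once $N\gtrsim\varepsilon^{-2}\min\{r,\,s^2\log r\}$. We prove that the optimal ensemble size is
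$$N\asymp\varepsilon^{-2}\,s\log(er/s).$$
For $s=\sqrt r$, this reduces the requirement from $r$ to $\sqrt r\log r$.

The improvement is possible because innovations are random and rarely align with the worst direction of the covariance error. Two difficulties arise in using this fact. First, each particle enters both the gain and its own innovation. Second, at the optimal ensemble size the covariance error need not be small in operator norm, so the matrix inverse in the gain cannot be treated as a small perturbation. We address both through a bound that converts entrywise covariance errors directly into particle errors.

### 1.1 Problem Description

The unknown $u\in\mathbb R^d$ and the data $y\in\mathbb R^k$ are related by
$$y=\mathcal G(u)+\eta,\qquad \eta\sim\mathcal N(0,\Gamma),\qquad \Gamma\succeq\gamma I,\quad\gamma>0, \tag{1.1}$$
where $\mathcal G$ is Lipschitz. We are given an i.i.d. prior ensemble $u_1,\dots,u_N\sim\mathcal N(m,C)$, with $N\ge2$ and $C\succ0$, and independent perturbations $\eta_1,\dots,\eta_N\sim\mathcal N(0,\Gamma)$. The data are independent of these variables and follow one of three models:

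- **(D1)** *Bayesian data:* $y$ is generated by (1.1) with $u\sim\mathcal N(m,C)$.
- **(D2)** *Fixed truth:* $y$ is generated by (1.1) with deterministic $u$.
- **(D3)** *Fixed data:* $y$ is deterministic.

We set $h=\mathbb Ey-\mathbb E\mathcal G(u_1)$. Under (D1), $h=0$.

#### 1.1.1 Posterior Approximation

For $\mathcal G(u)=Au$, let $\mathscr K(Q)=QA^\top(AQA^\top+\Gamma)^{-1}$ and $K=\mathscr K(C)$. The posterior mean and covariance are
$$\mu=m+K(y-Am),\qquad \Sigma=(I-KA)C .$$
Our goal in this setting is to approximate $\mu$.

#### 1.1.2 Sequential Optimization

For general $\mathcal G$, let $C^{up}=\operatorname{Cov}(u_1,\mathcal G(u_1))$, $C^{pu}=(C^{up})^\top$ and $C^{pp}=\operatorname{Cov}(\mathcal G(u_1))$. As in [1], the goal is to approximate one step of mean-field ensemble Kalman inversion (EKI):
$$\upsilon_n^*=u_n+Kz_n,\qquad K=C^{up}(C^{pp}+\Gamma)^{-1},\qquad z_n=y-\mathcal G(u_n)-\eta_n. \tag{1.2}$$

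### 1.2 Summary of Contributions and Outline

- Section 2 treats posterior approximation. Theorem 2.2 bounds the error of localized mean updates. Under sparsity, it replaces the effective dimension in the ensemble size required by [1, Theorem 2.3] with its logarithm. For Bayesian data, this gives a positive answer to the question in [1, Section 4] of whether localization helps to estimate the posterior mean.
- Section 3 treats sequential optimization. Theorem 3.2 improves the rate in [1, Theorem 3.7] using the same localization radii. Theorem 3.4 gives the corresponding bound for thresholded correlations.
- Section 4 establishes optimality. Theorem 4.1 determines the minimax risk of both problems up to universal constants, for every ensemble size. Theorem 4.2 shows that adversarial data force quadratic dependence on the sparsity.
- Section 5 discusses limitations and open questions. Three appendices contain the proofs.

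### 1.3 Related Work

The closest results are [1, Theorem 3.7] and its function-space counterpart [2, Theorem 2.10]. Both have rate $N^{-(1-q)/2}$ multiplied by the norm of the innovation. The latter concerns linear observations and omits each particle from its own gain. Multi-step guarantees appear in [4] without localization, and in [10, 17] for localization based on a known spatial structure. We study one step with an unknown sparsity pattern. We are not aware of earlier minimax lower bounds for this problem.

For covariance estimation itself, the gap between operator-norm and Frobenius-norm rates is classical [6, 9, 16], and the exponent $(2-q)/4$ is the known Frobenius exponent. Our contribution is to show that it also governs the ensemble update, with dimension-free bounds and matching lower bounds. Entry-dependent thresholds are analyzed in [3, 8], and correlation-based localization is used in practice [14]. Oracle bounds for thresholding, and thresholds of order $\sqrt{\log(r/s)}$, go back to Donoho and Johnstone [12, 13].

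Our proofs use the integral solution of Sylvester's equation, familiar from Davis–Kahan theory [5, Chapter VII], and a Chevet-type estimate. The lower bounds combine standard testing arguments [18] with the signing theorem of Marcus, Spielman and Srivastava [15]. The mixture used for adversarial data follows ideas from [9, 11].

### 1.4 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[Y]_p=(\mathbb E|Y|^p)^{1/p}$. Constants in $\lesssim$ and $\asymp$ are universal unless subscripts indicate otherwise. For matrices, $|D|\le E$ is meant entrywise, and it implies $\|D\|\le\|E\|$. Hats denote sample means and unbiased sample covariances. For $q\in[0,1]$, with the convention $0^0=0$, let
$$\mathscr U(q,R)=\Big\{B:\ \max_i\sum_j|B_{ij}|^q\le R\Big\}.$$
If $Q_{(1)}\ge Q_{(2)}\ge\cdots$ are the diagonal entries of a covariance $Q$, its max-log effective dimension [1] is $r_\infty(Q)=\max_jQ_{(j)}\log(j+1)/Q_{(1)}$. We set
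$$L=\operatorname{Lip}(\mathcal G)\|C\|^{1/2},\qquad \Lambda=(L^2+\gamma)^{1/2},\qquad \beta=\|h\|+\sqrt{\operatorname{Tr}(C^{pp})/N}.$$

A random vector $X$ with coordinate variances $\sigma_i^2$ has *$\kappa$-sub-Gaussian coordinates* if $\|X_i-\mathbb EX_i\|_{\psi_2}\le\kappa\sigma_i$ for all $i$. Constant coordinates produce no sampling error and are ignored. In Sections 3 and 4, $\kappa$ refers to $X=(u_1,\mathcal G(u_1))$. It is finite for Lipschitz $\mathcal G$, and $\kappa=2$ is valid for linear $\mathcal G$. The proofs in [1] also use this comparison of norms.

## 2 Localized Updates: Posterior Approximation Algorithms

### 2.1 Ensemble Algorithms for Posterior Approximation

For a sample covariance $\widehat Q$ and $\tau\in[0,1]$, define the correlation-thresholded estimator
$$(\widehat Q_\tau)_{ij}=\widehat Q_{ij}\,\mathbf 1\Big\{|\widehat Q_{ij}|\ge\tau\sqrt{\widehat Q_{ii}\widehat Q_{jj}}\Big\}. \tag{2.1}$$
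Let $\widetilde C$ be $\widehat C_\tau$ with its negative eigenvalues set to zero. The localized mean update is
$$\widehat\mu=\widehat m+\mathscr K(\widetilde C)(y-A\widehat m-\phi\bar\eta),\qquad \bar\eta=\frac1N\sum_n\eta_n. \tag{2.2}$$
Here $\phi=1$ gives the perturbed observation update and $\phi=0$ the square root update. Taking $\tau=0$ switches localization off.

### 2.2 Dimension-Free Covariance Estimation

The following bound allows thresholds too low to remove every spurious correlation. This flexibility is needed to obtain the optimal logarithm.

**Theorem 2.1 (Covariance Estimation with Localization — Entrywise Bound).** *Let $X_1,\dots,X_N$ be i.i.d. with covariance $Q$ and $\kappa$-sub-Gaussian coordinates. Set $E_{ij}=|Q_{ij}|\wedge\tau\sigma_i\sigma_j$. Then $\widehat Q_\tau-Q=D+\Phi$, where for every $p\ge2$ and some $c=c(p,\kappa)>0$,*
$$|D|\le\tfrac32E,\qquad [\|\Phi\|_F]_p\lesssim_{p,\kappa}e^{-cN\tau^2}\frac{\operatorname{Tr}Q}{\sqrt N}. \tag{2.3}$$
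*If all $\sigma_i\le1$, and a block of $Q$ and its transpose belong to $\mathscr U(q,R)$, then the corresponding block $E'$ of $E$ satisfies*
$$\|E'\|\le R\tau^{1-q},\qquad \|E'\|_F^2\le R\tau^{2-q}\operatorname{Tr}Q. \tag{2.4}$$

### 2.3 Main Result: Posterior Mean Approximation with Localization

**Theorem 2.2 (Posterior Mean Approximation — Expectation Bound).** *Assume (D1) and $\mathcal G(u)=Au$. Let $E_{ij}=|C_{ij}|\wedge\tau\sqrt{C_{ii}C_{jj}}$. For $p\ge2$ and $\phi\in\{0,1\}$,*
$$[\|\widehat\mu-\mu\|]_p\lesssim_p\sqrt{\frac{\operatorname{Tr}\Sigma}{N}}+\frac{\|A\|\Lambda^3}{\gamma^2}\Big(\|E\|_F+e^{-cN\tau^2}\frac{\operatorname{Tr}C}{\sqrt N}\Big),$$
*where $c=c(p)>0$.*

No sparsity is required of $A$ or $\Gamma$.

**Remark 2.3 (Localization Improves the Posterior Mean).** Take $m=0$ and $C=A=\Gamma=I_r$. Without localization, $\widehat\mu$ lies in the span of the prior ensemble, which is independent of $\mu\sim\mathcal N(0,I/2)$. Hence $\mathbb E\|\widehat\mu-\mu\|^2\ge(r-N)/2$. If $N\gtrsim\log(er)$ and $\tau^2$ is a large multiple of $\log(er)/N$, Theorem 2.2 gives instead $\mathbb E\|\widehat\mu-\mu\|^2\lesssim r\log(er)/N$.

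The negative prediction in [1, Section 4] treats $\|y-Am\|$ as a constant. In this example $\|y-Am\|^2$ is of order $r$, so the error in the gain dominates the error in the prior mean.

## 3 Localized Updates: Sequential Optimization Algorithms

### 3.1 Ensemble Algorithms for Sequential Optimization

Localized EKI (LEKI) replaces $K$ in (1.2) by $P(Q+\Gamma)^{-1}$, where $P$ and $Q$ are thresholded versions of $\widehat C^{up}$ and $\widehat C^{pp}$. We consider two rules.

- *Uniform radii*, as in [1]: delete the entries of $\widehat C^{up}$ of magnitude below $\rho_1$, and those of $\widehat C^{pp}$ of magnitude below $\rho_2$.
- *Correlation thresholding:* apply (2.1) to the sample covariance of $(u_n,\mathcal G(u_n))$ and take the corresponding blocks.

Thresholding can make $Q+\Gamma$ singular, so some safeguard is needed. Fix $b>0$ with $b\ge\|C^{up}\|$; for example, any $b\ge L\|C\|^{1/2}$ will do. Let $\widetilde P$ be $P$ with its singular values above $2b$ set to zero. Let $W$ invert $Q+\Gamma$ on the eigenvectors with eigenvalue at least $\gamma/2$ and vanish on the others. The update and its error are
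$$\upsilon_n=u_n+\widetilde PWz_n,\qquad \mathsf{Err}=\Big(\frac1N\sum_{n=1}^N\|\upsilon_n-\upsilon_n^*\|^2\Big)^{1/2}. \tag{3.1}$$
This safeguard takes the place of the positive-part correction in [1]. It has no effect when $\|P\|\le2b$ and $Q+\Gamma\succeq\gamma I/2$.

Every particle uses the same gain, computed from the whole ensemble. For both rules, exchangeability gives $\mathbb E\,\mathsf{Err}^2=\mathbb E\|\upsilon_n-\upsilon_n^*\|^2$ for each $n$. We write $c_1=\gamma^{-1}+b\gamma^{-2}$.

### 3.2 From Entrywise Covariance Errors to Particle Errors

**Proposition 3.1 (Particle Error — Expectation Bound).** *Let $P$ and $Q=Q^\top$ be any measurable functions of the prior ensemble. Suppose that*
$$\begin{bmatrix}P-C^{up}\\ Q-C^{pp}\end{bmatrix}=D+\Phi,\qquad |D|\le E,$$
*with $E$ deterministic. Under any of (D1)–(D3) and for all $p\ge2$, the update (3.1) satisfies*
$$[\mathsf{Err}]_p\lesssim c_1\Big(\Lambda\|E\|_F+(\beta+\Lambda\sqrt p)\big(\|E\|+[\|\Phi\|_F]_{2p}\big)\Big).$$

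The proposition does not require $\|E\|$ to be small, and $D$ may depend on the particles in an arbitrary way.

### 3.3 Main Results: Approximation of Mean-Field Particle Updates

**Theorem 3.2 (LEKI with Uniform Radii — High Probability Bound).** *Let $t\ge2$, $\alpha_1=(r_\infty(C)+t)/N$ and $\alpha_2=(r_\infty(C^{pp})+t)/N$. For a sufficiently large $c=c(\kappa)$, suppose that*
$$\rho_1\ge c\sqrt{C_{(1)}C^{pp}_{(1)}}\big(\sqrt{\alpha_1}+\sqrt{\alpha_2}+\sqrt{\alpha_1\alpha_2}\big),\qquad \rho_2\ge c\,C^{pp}_{(1)}\big(\sqrt{\alpha_2}+\alpha_2\big). \tag{3.2}$$
*Let $E$ be obtained by stacking $(|C^{up}_{ij}|\wedge\rho_1)$ on $(|C^{pp}_{ij}|\wedge\rho_2)$. Under any of (D1)–(D3), with probability at least $1-2e^{-t}$,*
$$\mathsf{Err}\lesssim c_1\Big(\Lambda\|E\|_F+(\beta+\Lambda\sqrt t)\|E\|\Big). \tag{3.3}$$
*In particular, if (D1) holds, $C^{up},C^{pu},C^{pp}\in\mathscr U(q,R)$ and $\rho=\rho_1\vee\rho_2$, then with the same probability*
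$$\mathsf{Err}\lesssim c_1\Lambda\sqrt k\,\Big(R^{1/2}\rho^{1-q/2}+\big(N^{-1/2}+\sqrt{t/k}\,\big)R\rho^{1-q}\Big). \tag{3.4}$$

**Remark 3.3 (Comparison to the Literature).** The radii in [1, Theorem 3.7], with a sufficiently large prefactor, satisfy (3.2). If $3\|E\|\le\gamma\wedge2b$, the safeguard is inactive on the event of the theorem, and (3.1) is exactly the LEKI update of [1].

The bound in [1] has order $\|z_n\|R\rho^{1-q}$, and $\mathbb E\|z_n\|^2\ge\|h\|^2+k\gamma$. Write $s=R\rho^{-q}$, which bounds the number of entries per row exceeding $\rho$. Up to constants depending on $L,\gamma,b$, the bound (3.4) multiplies the earlier one by
$$s^{-1/2}+N^{-1/2}+\sqrt{t/k}.$$
Since $\|E\|\le\|E\|_F$, (3.3) also gives the rate $\rho^{1-q/2}$ when $k$ and $t$ are fixed. Thus the exponent of $1/N$ improves from $(1-q)/2$ to $(2-q)/4$. At $q=1$, where the earlier rate degenerates, we obtain $N^{-1/4}$.

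For fixed data and $t\le k$, the inequality $\|E\|_F\le\sqrt k\|E\|$ shows that (3.3) recovers the order of the earlier bound for the ensemble-averaged error.

**Theorem 3.4 (LEKI with Correlation Thresholding — Expectation Bound).** *Let $\tau\in[0,1]$. Let $E$ consist of the last $k$ columns of the matrix $E$ of Theorem 2.1 for $X=(u_1,\mathcal G(u_1))$. Under any of (D1)–(D3) and for $p\ge2$,*
$$[\mathsf{Err}]_p\lesssim_{p,\kappa}c_1\Big(\Lambda\|E\|_F+\beta\|E\|+(\Lambda+\beta)\,e^{-cN\tau^2}\,\frac{\operatorname{Tr}C+\operatorname{Tr}C^{pp}}{\sqrt N}\Big),$$
*where $c=c(p,\kappa)>0$.*

Neither this bound nor (3.3) depends explicitly on $d$, $k$ or $\operatorname{Tr}\Gamma$.

## 4 Localized Updates: Optimal Ensemble Size

### 4.1 Problem Classes and Effective Sparsity

Fix an integer $r\ge1$, $q\in[0,1]$ and $R\ge2$. We consider problems of arbitrary dimensions $d,k$ satisfying
$$\|C\|\le1,\qquad \operatorname{Tr}C\le r,\qquad \operatorname{Lip}(\mathcal G)\le1,\qquad \Gamma\succeq I,\qquad \kappa\le2. \tag{4.1}$$
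When $\|C\|=1$, the trace condition bounds the effective dimension $\operatorname{Tr}C/\|C\|$ by $r$.

An *ensemble method* is any measurable function of $y$ and $(u_n,\mathcal G(u_n),\eta_n)_{n\le N}$. It may depend on $\mathcal G,\Gamma,r,q,R$, but it has access to the prior only through the ensemble. We define three minimax mean squared errors over such methods.

- $\mathfrak R_{\rm mean}$ is the risk for $\mu$ under (D1), over linear problems satisfying (4.1) and $C\in\mathscr U(q,R)$.
- $\mathfrak R_{\rm EKI}$ is the risk for $\upsilon_1^*$ under (D1), over problems satisfying (4.1) and $C^{up},C^{pu},C^{pp}\in\mathscr U(q,R)$.
- $\mathfrak R_{\rm fix}$ is defined like $\mathfrak R_{\rm EKI}$, but under (D3), with the supremum also taken over data with $\|h\|^2\le r$.

The *effective sparsity* is
$$s_*=\max\Big\{s\in\{1,\dots,r\}:\ s\Big(1\wedge\frac{\log(er/s)}{N}\Big)^{q/2}\le R\Big\}.$$
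For $q=0$ it equals $\lfloor R\rfloor\wedge r$.

### 4.2 Main Results: Matching Upper and Lower Bounds

**Theorem 4.1 (Minimax Risk — Bayesian Data).** *For all $r,q,R$ as above and all $N\ge2$,*
$$\mathfrak R_{\rm mean}\asymp\mathfrak R_{\rm EKI}\asymp r\Big(1\wedge\frac{s_*\log(er/s_*)}{N}\Big).$$
*There is a universal $c_0\ge1$ such that, if $N\ge c_0s_*\log(er/s_*)$, the rates are attained by (2.2) and (3.1) with correlation thresholding. One may take $\tau^2=c_0\log(er/s_*)/N$ if $s_*<r$, and $\tau=0$ if $s_*=r$.*

For $q=0$, $R=s\le r$ and sufficiently small $\varepsilon$, a risk of $\varepsilon^2r$ therefore requires, and is achieved by, an ensemble of order $\varepsilon^{-2}s\log(er/s)$. For general $q$, if $s_*<r$ and $N\ge\log(er/s_*)$, the rate is
$$r\Big(1\wedge R\Big(\frac{\log(er/s_*)}{N}\Big)^{1-q/2}\Big).$$

**Theorem 4.2 (Minimax Risk — Adversarial Data).** *There is a universal $c$ such that, if $c\log(er)\le s_*\le r^{1/3}$, then*
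$$\mathfrak R_{\rm fix}\asymp r\Big(1\wedge\frac{s_*^2\log(er)}{N}\Big).$$

**Remark 4.3 (The Role of the Data Model).** In the nontrivial regime, the rate in Theorem 4.2 is $rR^2(\log(er)/N)^{1-q}$. This is the square of the bound in [1, Theorem 3.7] when $\|z_n\|^2\asymp r$ and $r_\infty\asymp\log r$. The earlier exponent is therefore optimal for worst-case data, and some assumption on the data is necessary to improve it.

## 5 Conclusions, Discussion, and Future Directions

For Bayesian data, the optimal ensemble size is linear in the effective sparsity and logarithmic in the effective dimension. Thresholding sample correlations attains it without splitting the ensemble or knowing the sparsity pattern. For adversarial data, the dependence on sparsity is quadratic.

Our results concern a single update. The exponential tail bound applies to the ensemble-averaged error, while individual particles are controlled in mean square. We do not claim optimal dependence on the noise level $\gamma$, and the lower bounds do not cover methods that are given the prior covariance. It would be interesting to choose the optimal threshold without knowing $s_*$, and to determine whether linear dependence on sparsity persists over many updates.

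## Appendix A. Proofs: Section 2

### A.1 Preliminaries: Concentration

We use the Gaussian Poincaré and concentration inequalities [7]. If $f$ is a real $\lambda$-Lipschitz function of a standard Gaussian vector, then
$$\operatorname{Var}f\le\lambda^2,\qquad \mathbb P(f-\mathbb Ef>\lambda\sqrt{2x})\le e^{-x},\qquad [f-\mathbb Ef]_p\lesssim\lambda\sqrt p. \tag{A.1}$$
In particular, a centered vector $\xi$ that is a $\lambda$-Lipschitz function of a standard Gaussian vector has covariance at most $\lambda^2I$. For deterministic $M$, it therefore satisfies
$$[\|M\xi\|]_p\lesssim\lambda(\|M\|_F+\sqrt p\,\|M\|). \tag{A.2}$$
The same covariance bound gives $\|C^{pp}\|\le L^2$. Moreover,
$$\operatorname{Tr}C^{pp}=\tfrac12\mathbb E\|\mathcal G(u_1)-\mathcal G(u_2)\|^2\le\operatorname{Lip}(\mathcal G)^2\operatorname{Tr}C.$$
For $p\ge2$, Minkowski's inequality in $L^{p/2}$ gives
$$\Big[\Big(\sum_iY_i^2\Big)^{1/2}\Big]_p\le\Big(\sum_i[Y_i]_p^2\Big)^{1/2}. \tag{A.3}$$

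**Lemma A.1 (Entrywise Concentration).** *In the setting of Theorem 2.1, let $e_{ij}=|\widehat Q_{ij}-Q_{ij}|/(\sigma_i\sigma_j)$. For $x\ge1$, with probability at least $1-6e^{-x}$,*
$$e_{ij}\lesssim_\kappa\sqrt{x/N}+x/N.$$
*Consequently, $[e_{ij}]_p\lesssim_{p,\kappa}N^{-1/2}$ and $\mathbb P(e_{ij}>a)\lesssim e^{-c(\kappa)Na^2}$ for $a\in[0,1]$.*

*Proof.* We may center the vectors. Then
$$\widehat Q_{ij}-Q_{ij}=\frac N{N-1}\Big(\frac1N\sum_n(X_{ni}X_{nj}-Q_{ij})-\bar X_i\bar X_j\Big)+\frac{Q_{ij}}{N-1}.$$
The products have $\psi_1$ norm at most $\kappa^2\sigma_i\sigma_j$. Apply Bernstein's inequality to their average and the sub-Gaussian Hoeffding inequality to each sample mean [19, Chapter 2], each with failure probability $2e^{-x}$. The last term is at most $2\sigma_i\sigma_j/N$ in magnitude. This proves the first claim. The others follow by integrating the tail and by taking $x$ to be a small multiple of $Na^2$; the last claim is trivial if this gives $x<1$. ∎

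### A.2 Proof of Main Results in Section 2

*Proof of Theorem 2.1.* Let $e^*_{ij}=e_{ij}\vee e_{ii}\vee e_{jj}$ and $\Delta=\widehat Q_\tau-Q$. Set $D_{ij}=\Delta_{ij}\mathbf 1\{e^*_{ij}\le\tau/4\}$ and $\Phi=\Delta-D$.

Suppose that $e^*_{ij}\le\tau/4$. Then $\sqrt{\widehat Q_{ii}\widehat Q_{jj}}$ lies between $\frac34\sigma_i\sigma_j$ and $\frac54\sigma_i\sigma_j$. If the entry is kept, then $|Q_{ij}|\ge\frac12\tau\sigma_i\sigma_j$ and $|\Delta_{ij}|\le\frac14\tau\sigma_i\sigma_j$. If it is deleted, then $|\Delta_{ij}|=|Q_{ij}|\le\frac32\tau\sigma_i\sigma_j$. In both cases $|\Delta_{ij}|\le\frac32E_{ij}$.

Suppose instead that $e^*_{ij}>\tau/4$. Then
$$|\Delta_{ij}|\le\sigma_i\sigma_j\big(e_{ij}+\tau(1+e^*_{ij})\big)\le6\sigma_i\sigma_je^*_{ij}.$$
Cauchy–Schwarz and Lemma A.1 give
$$[\Phi_{ij}]_p\le6\sigma_i\sigma_j[e^*_{ij}]_{2p}\,\mathbb P(e^*_{ij}>\tau/4)^{1/(2p)}\lesssim_{p,\kappa}\sigma_i\sigma_jN^{-1/2}e^{-cN\tau^2}.$$
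Summing with (A.3) proves (2.3).

For (2.4), note that $E_{ij}\le|Q_{ij}|^q\tau^{1-q}$. All row and column sums of $E'$ are thus at most $R\tau^{1-q}$, and so is $\|E'\|$. Finally,
$$\|E'\|_F^2\le\tau\sum_{ij}E'_{ij}\sigma_i\sigma_j\le\tau\|E'\|\operatorname{Tr}Q.\qquad∎$$

*Proof of Theorem 2.2.* Set $S=ACA^\top+\Gamma$, $\widetilde S=A\widetilde CA^\top+\Gamma$ and $w=y-A\widehat m-\phi\bar\eta$. Since $KS=CA^\top$, we have
$$(\mathscr K(\widetilde C)-K)\widetilde S=(I-KA)(\widetilde C-C)A^\top.$$
Therefore
$$\widehat\mu-\mu=\big((I-KA)(\widehat m-m)-\phi K\bar\eta\big)+(I-KA)(\widetilde C-C)A^\top\widetilde S^{-1}w .$$
The first term is centered Gaussian. Its covariance is at most $\Sigma/N$, because $\Sigma=(I-KA)C(I-KA)^\top+K\Gamma K^\top$. By (A.2), its $L^p$ norm is $\lesssim_p\sqrt{\operatorname{Tr}\Sigma/N}$.

The sample mean and sample covariance of a Gaussian sample are independent, so $w$ is independent of $\widetilde C$. It is centered Gaussian with covariance at most $2S$. Since $\widetilde S\succeq\Gamma\succeq\gamma I$,
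$$\|\widetilde S^{-1}S\widetilde S^{-1}\|\le\frac{L^2}{\gamma^2}+\frac1\gamma=\frac{\Lambda^2}{\gamma^2}.$$
Also $\|I-KA\|\le1+L^2/\gamma=\Lambda^2/\gamma$. Applying (A.2) conditionally on $\widetilde C$ bounds the $L^p$ norm of the second term by a constant depending on $p$ times
$$\|A\|\Lambda^3\gamma^{-2}\,[\|\widetilde C-C\|_F]_p.$$
The matrix $\widetilde C$ is the Frobenius projection of $\widehat C_\tau$ onto the positive semidefinite cone, which contains $C$. Thus $\|\widetilde C-C\|_F\le\|\widehat C_\tau-C\|_F$, and Theorem 2.1 completes the proof. ∎

## Appendix B. Proofs: Section 3

### B.1 Preliminaries

The first lemma is a version of the max-norm bounds in [1]. We include an elementary proof that uses only coordinatewise assumptions.

**Lemma B.1 (Covariance Estimation — Max-Norm Bound).** *Under (3.2), with probability at least $1-e^{-t}$,*
$$\max_{ij}|\widehat C^{up}_{ij}-C^{up}_{ij}|\le\rho_1/2,\qquad \max_{ij}|\widehat C^{pp}_{ij}-C^{pp}_{ij}|\le\rho_2/2.$$

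*Proof.* Rank the coordinates of $u_1$ by decreasing variance, and do the same separately for $\mathcal G(u_1)$. For a coordinate $i$ of rank $\iota$, set $t_i=t+3\log(\iota+1)$ and $a_i=t_i/N$. Apply Lemma A.1 to every pair with $x=t_i+t_j$. The total failure probability is at most
$$6e^{-2t}\Big(2\sum_{\iota\ge2}\iota^{-3}\Big)^2\le e^{-t}.$$
On the remaining event, $e_{ij}\lesssim_\kappa\sqrt{a_i}+\sqrt{a_j}$ whenever $a_i+a_j\le1$. If $a_i+a_j>1$, Cauchy–Schwarz gives
$$e_{ij}\le1+\sqrt{(1+e_{ii})(1+e_{jj})}\lesssim_\kappa(1+\sqrt{a_i})(1+\sqrt{a_j}).$$
In both cases $e_{ij}\lesssim_\kappa\sqrt{a_i}+\sqrt{a_j}+\sqrt{a_ia_j}$. To conclude, multiply by $\sigma_i\sigma_j$ and use that $\sigma_i^2a_i\le3C_{(1)}\alpha_1$ for coordinates of $u_1$, while $\sigma_i^2a_i\le3C^{pp}_{(1)}\alpha_2$ for coordinates of $\mathcal G(u_1)$. ∎

The next lemma controls the directions removed by the safeguard. In our application $H$ is deterministic, so only a deterministic matrix separates the perturbation from $Z$.

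**Lemma B.2 (Spectral Projectors).** *Let $H\succeq0$ and $\widehat H$ be symmetric, and let $\delta>0$. Let $\Pi$ be the spectral projector of $\widehat H$ for $(-\infty,-\delta)$. For every matrix $Z$,*
$$\|\Pi Z\|_F\le\int_0^\infty e^{-\delta x}\big\|(\widehat H-H)e^{-xH}Z\big\|_F\,dx.$$

*Proof.* We have $\|\Pi e^{x\widehat H}\|\le e^{-\delta x}$. Hence $\Pi e^{x\widehat H}e^{-xH}Z$ equals $\Pi Z$ at $x=0$ and tends to zero as $x\to\infty$. Its derivative is $\Pi e^{x\widehat H}(\widehat H-H)e^{-xH}Z$. Integrate and take norms. ∎

The last lemma handles the dependence between the gain and the particles. Let $g_n=\mathcal G(u_n)-\mathbb E\mathcal G(u_n)$ and $G=N^{-1/2}[g_1,\dots,g_N]$.

**Lemma B.3 (Uniform Bound on the Ensemble).** *Let $E$ have nonnegative entries and let $\|T\|\le1$, both deterministic. For $p\ge2$,*
$$\Big[\sup_{|D|\le E}\|DTG\|_F\Big]_p\lesssim L\|E\|_F+\Big(\sqrt{\frac{\operatorname{Tr}C^{pp}}N}+L\sqrt p\Big)\|E\|,\qquad [\|G\|]_p\lesssim\sqrt{\frac{\operatorname{Tr}C^{pp}}N}+L\sqrt p.$$

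*Proof.* Write $u_n=m+C^{1/2}\xi_n$ with standard Gaussian $\xi_n$. The map $(\xi_n)_n\mapsto G$ is $L/\sqrt N$-Lipschitz in Frobenius norm. For a unit vector $\theta\in\mathbb R^N$, the vector $G\theta$ is centered with covariance $C^{pp}/N$.

Let $\nu$ be a seminorm with $\nu(x)\le\lambda\|x\|$. The unit sphere of $\mathbb R^N$ has a $1/2$-net with at most $5^N$ points, and $\sup_\theta\nu(G\theta)$ is at most twice the maximum over this net. By (A.1) and a union bound, with probability at least $1-e^{-x}$,
$$\sup_\theta\nu(G\theta)\le2\sup_\theta\mathbb E\nu(G\theta)+2\lambda L\sqrt{2(N\log5+x)/N}.$$
Integrating the tail gives
$$\Big[\sup_\theta\nu(G\theta)\Big]_2\lesssim\sup_\theta\mathbb E\nu(G\theta)+\lambda L. \tag{B.1}$$
Taking $\nu=\|\cdot\|$ bounds $\mathbb E\|G\|$, and (A.1) then gives the second claim.

For the first claim, take $\nu_i(x)=\sum_jE_{ij}|(Tx)_j|$, for which $\lambda$ can be taken to be the Euclidean norm of the $i$th row of $E$. Set $v_j=(TC^{pp}T^\top)_{jj}^{1/2}$. Then
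$$\|v\|^2\le\operatorname{Tr}C^{pp},\qquad \mathbb E\nu_i(G\theta)\le(Ev)_i/\sqrt N.$$
Whenever $|D|\le E$, the $i$th row of $DTG$ has norm at most $\sup_\theta\nu_i(G\theta)$. Squaring (B.1) and summing over rows yields
$$\mathbb E\sup_{|D|\le E}\|DTG\|_F\lesssim\frac{\|Ev\|}{\sqrt N}+L\|E\|_F.$$
The supremum is an $L\|E\|/\sqrt N$-Lipschitz function of $(\xi_n)_n$, so (A.1) completes the proof. ∎

### B.2 Proof of Main Results in Section 3

*Proof of Proposition 3.1.* Write $B=C^{up}$, $S=C^{pp}+\Gamma$, $\Delta_1=P-B$ and $\Delta_2=Q-C^{pp}$. Define
$$\mathcal H(M)=\begin{bmatrix}0&M\\M^\top&0\end{bmatrix},\qquad \boldsymbol\Delta=\operatorname{diag}(\mathcal H(\Delta_1),\Delta_2),\qquad Z=\frac{\gamma}{\sqrt N}S^{-1}[z_1,\dots,z_N].$$
Let
$$\mathcal M=\sup_T\,[\|\boldsymbol\Delta TZ\|_F]_p,$$
where $T$ ranges over deterministic $(d+2k)\times k$ matrices with $\|T\|\le1$. The supremum is outside the expectation.

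*Step 1: reduction to $\mathcal M$.* Let $\Pi_1$ project onto the left singular vectors removed from $P$, and let $\Pi_2$ project onto the eigenvectors removed from $Q+\Gamma$. Then $\widetilde P=(I-\Pi_1)(B+\Delta_1)$ and $W(S+\Delta_2)=I-\Pi_2$. It follows that
$$(\widetilde PW-K)S=(I-\Pi_1)\Delta_1-\Pi_1B-\widetilde P\Pi_2-\widetilde PW\Delta_2. \tag{B.2}$$
Since $\gamma\,\mathsf{Err}=\|(\widetilde PW-K)SZ\|_F$, it suffices to apply each of the four terms to $Z$.

We have $\|\widetilde P\|\le2b$ and $\|W\|\le2/\gamma$. The first and fourth terms therefore contribute at most $\mathcal M$ and $4b\mathcal M/\gamma$ in $L^p$.

For the third term, apply Lemma B.2 with $H=S-\gamma I$, $\widehat H=H+\Delta_2$ and $\delta=\gamma/2$. Each $e^{-xH}$ is a deterministic contraction. Minkowski's integral inequality gives $[\|\Pi_2Z\|_F]_p\le2\mathcal M/\gamma$, so this term contributes at most $4b\mathcal M/\gamma$.

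For the second term, apply Lemma B.2 with $H=\mathcal H(B)+bI\succeq0$, $\widehat H=\mathcal H(P)+bI$ and $\delta=b$. The range of $\Pi$ is spanned by the vectors $(a,-a')/\sqrt2$, where $(a,a')$ is a pair of left and right singular vectors of $P$ with singular value above $2b$. Therefore
$$\|\Pi_1BZ\|_F=\sqrt2\,\Big\|\Pi\begin{bmatrix}B\\0\end{bmatrix}Z\Big\|_F\le\sqrt2\int_0^\infty e^{-bx}\Big\|\mathcal H(\Delta_1)e^{-xH}\begin{bmatrix}B\\0\end{bmatrix}Z\Big\|_Fdx .$$
Since $\|B\|\le b$, this term contributes at most $\sqrt2\mathcal M$. Altogether,
$$[\mathsf{Err}]_p\le(3\gamma^{-1}+8b\gamma^{-2})\mathcal M. \tag{B.3}$$

*Step 2: bound on $\mathcal M$.* Form $\mathbf D,\boldsymbol\Phi,\mathbf E$ from the blocks of $D,\Phi,E$ in the same way as $\boldsymbol\Delta$. Then $\boldsymbol\Delta=\mathbf D+\boldsymbol\Phi$ and $|\mathbf D|\le\mathbf E$. This construction does not increase operator norms, and it increases Frobenius norms by a factor of at most $\sqrt2$.

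Fix $T$ and decompose
$$z_n=h+\zeta_n-g_n,\qquad \zeta_n=y-\mathbb Ey-\eta_n.$$
The matrix $T'=\gamma TS^{-1}$ is a deterministic contraction. The contribution of $h$ to $\|\boldsymbol\Delta TZ\|_F$ is thus at most $(\|\mathbf E\|+\|\boldsymbol\Phi\|_F)\|h\|$.

Under each data model, $\gamma S^{-1}\zeta_n$ is centered and independent of the prior ensemble. Because $\|S^{-1}\Gamma^{1/2}\|^2\le1/\gamma$, it is a $\sqrt{L^2+2\gamma}$-Lipschitz function of a standard Gaussian vector. Apply (A.2) conditionally on the prior ensemble, and then (A.3) to average over $n$. The contribution of the $\zeta_n$ has $L^p$ norm
$$\lesssim\Lambda\|E\|_F+\Lambda\sqrt p\,\big(\|E\|+[\|\Phi\|_F]_p\big).$$

The contribution of the $g_n$ is at most
$$\sup_{|D'|\le\mathbf E}\|D'T'G\|_F+\|\boldsymbol\Phi\|_F\|G\|,$$
which we bound by Lemma B.3 and Cauchy–Schwarz. Adding the three contributions gives
$$\mathcal M\lesssim\Lambda\|E\|_F+(\beta+\Lambda\sqrt p)\big(\|E\|+[\|\Phi\|_F]_{2p}\big).$$
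Together with (B.3), this proves the proposition. ∎

*Proof of Theorem 3.2.* Let $\Omega$ be the event of Lemma B.1. On $\Omega$, an entry kept at radius $\rho_l$ has true magnitude at least $\rho_l/2$ and error at most $\rho_l/2$. A deleted entry has error equal to its true magnitude, which is at most $3\rho_l/2$. Thus the thresholding error is bounded entrywise by $\frac32E$.

Apply Proposition 3.1, with $\Phi=0$, to the pair that equals $(P,Q)$ on $\Omega$ and $(C^{up},C^{pp})$ elsewhere. The error of this pair is $\mathbf 1_\Omega\mathsf{Err}$. Markov's inequality with $p=t$ gives $\mathbf 1_\Omega\mathsf{Err}\le e[\mathbf 1_\Omega\mathsf{Err}]_t$ with probability at least $1-e^{-t}$. This proves (3.3).

Under the sparsity assumption, both blocks of $E$ have entries at most $\rho$, and row and column sums at most $R\rho^{1-q}$. Hence $\|E\|\le2R\rho^{1-q}$ and $\|E\|_F^2\le2kR\rho^{2-q}$. Under (D1) we have $\beta\le L\sqrt{k/N}$, and (3.4) follows. ∎

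*Proof of Theorem 3.4.* Apply Theorem 2.1 with exponent $2p$ to $X_n=(u_n,\mathcal G(u_n))$, whose covariance has trace $\operatorname{Tr}C+\operatorname{Tr}C^{pp}$. Insert the last $k$ columns of the resulting decomposition into Proposition 3.1, and use $\|E\|\le\|E\|_F$. ∎

## Appendix C. Proofs: Section 4

Throughout this appendix, $\ell=\log(er/s_*)$.

### C.1 Upper Bounds

Under (4.1), we may take $\gamma=b=1$. Moreover, $\Lambda^2\le2$, $\operatorname{Tr}C^{pp}\le r$, and all coordinate variances are at most one. Let $c$ be the smaller of the exponential constants in Theorems 2.2 and 3.4 for $p=\kappa=2$, and set $c_0=1\vee c^{-1}$.

Suppose first that $N<c_0s_*\ell$, so that all the claimed rates are of order $r$. Estimate $\mu$ by $\widehat m$ and $\upsilon_1^*$ by $u_1$. We have $\|K\|\le1$, and a Schur complement gives $K(C^{pp}+\Gamma)K^\top\preceq C$. Each of the three risks is therefore at most $2r$.

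Suppose now that $N\ge c_0s_*\ell$, and choose $\tau\le1$ as in Theorem 4.1. If $s_*<r$, maximality of $s_*$ gives
$$R<(s_*+1)(\ell/N)^{q/2}\le2s_*\tau^q.$$
If $s_*=r$, then $\tau=0$ and $E=0$. Using (2.4) in the first case, we obtain in both cases
$$\|E\|^2\lesssim\frac{s_*^2\ell}N,\qquad \|E\|_F^2\lesssim\frac{rs_*\ell}N,\qquad e^{-cN\tau^2}\le\frac{s_*}r .$$
Theorem 2.2 now gives
$$\mathfrak R_{\rm mean}\lesssim\frac{r+rs_*\ell+s_*^2}{N}\lesssim\frac{rs_*\ell}{N},$$
and Theorem 3.4 gives
$$\mathbb E\|\upsilon_1-\upsilon_1^*\|^2\lesssim\frac{rs_*\ell}N+\beta^2\,\frac{s_*^2\ell}N .$$
Under (D1), $\beta^2\le r/N\le r/s_*$, which proves the upper bound in Theorem 4.1. For fixed data, $\beta^2\le4r$, which proves the upper bound in Theorem 4.2. ∎

### C.2 Lower Bounds

Both lower bounds use the following setting. For an integer $1\le s\le r$ to be chosen, let
$$J=1000\lceil r/s\rceil,\qquad k=sJ\in[1000r,2000r],\qquad d=2k,\qquad \omega=1/4000 .$$
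Take $m=0$, $\Gamma=I_k$ and $A=[0\ \ I_k]$. The prior is the law of $\sqrt\omega\,(x,v)$, where $(x,v)$ is jointly Gaussian with unit coordinate variances, $v\sim\mathcal N(0,I_k)$, and $\operatorname{Cov}(x,v)=B$. Then $\operatorname{Tr}C=2k\omega\le r$, and
$$C^{up}=\omega\begin{bmatrix}B\\I\end{bmatrix},\qquad C^{pp}=\omega I,\qquad K=\frac{\omega}{1+\omega}\begin{bmatrix}B\\I\end{bmatrix}. \tag{C.1}$$

We use the following result of [15]: the edges of an $s$-regular bipartite graph, $s\ge2$, can be signed so that its signed biadjacency matrix has norm at most $2\sqrt{s-1}$. In particular, a signing with norm at most $2\sqrt s$ exists for every $s\ge1$.

**Lemma C.1 (Sparse Packing with Small Operator Norm).** *Let $M=sk$. There is a family $\mathcal F\subset\{0,\pm1\}^{k\times k}$ with $\log|\mathcal F|\ge\frac14M\log J$ such that:*

1. *each $F\in\mathcal F$ has exactly $s$ nonzero entries in every row and column, and $\|F\|\le2\sqrt s$;*
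2. *distinct $F,F'\in\mathcal F$ satisfy $\|F-F'\|_F^2\ge M$.*

*Proof.* Consider $s\times s$ block matrices whose blocks are $J\times J$ permutation matrices. There are $(J!)^{s^2}\ge(J/e)^M$ of them. Recording the position of the one in each row of each block encodes such a matrix as a word in $\{1,\dots,J\}^M$.

A Hamming ball of radius $M/2$ contains at most $2^MJ^{M/2}$ words. Greedy selection therefore gives at least $(\sqrt J/(2e))^M$ matrices whose words differ pairwise in more than $M/2$ positions. This number is at least $J^{M/4}$, because $J\ge1000>(2e)^4$. The supports of two selected matrices differ in at least $M$ entries.

Each selected matrix is the biadjacency matrix of an $s$-regular bipartite graph. Signing it as in [15] gives the norm bound and preserves its support. ∎

*Proof of the lower bound in Theorem 4.1.* Choose
$$s=1\vee\lfloor s_*/2\rfloor,\qquad a^2=\frac1{16}\Big(\frac1{s_*}\wedge\frac\ell N\Big),\qquad C_B=\omega\begin{bmatrix}I&B\\B^\top&I\end{bmatrix},\quad B\in a\mathcal F .$$
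Since $\|B\|\le2a\sqrt s\le1/2$, we have $0\prec C_B\preceq I$. In each row of $C_B$, the $q$th powers of the magnitudes sum to at most $1+sa^q$. If $s=1$, this is at most $2\le R$. Otherwise it is at most $1+\frac12s_*(1\wedge\ell/N)^{q/2}\le R$. The matrices $C^{up}$, $C^{pu}$ and $C^{pp}$ are blocks of $C_B$, so these problems belong to both classes.

We first reduce to estimating $B$. Under (D1), $y\sim\mathcal N(0,(1+\omega)I)$ for every $B$, independently of the ensemble and the perturbations. Let $f(y)$ denote either target, $\mu$ or $\upsilon_1^*$. It is affine in $y$ with slope $K$. Given a method $\widehat f$ with finite risk, define
$$\widehat K=(1+\omega)^{-1}\mathbb E_y\big[\widehat f(y)y^\top\big],$$
where only $y$ is integrated. This is a statistic of the ensemble and the perturbations, and its definition does not involve $B$. Bessel's inequality gives
$$\mathbb E_y\|\widehat f(y)-f(y)\|^2\ge(1+\omega)\|\widehat K-K\|_F^2.$$
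By (C.1), it suffices to bound from below the Frobenius risk of an arbitrary estimator $\widehat B$.

The Kullback–Leibler divergence of the ensemble law under $B$ from its law under $B=0$ is
$$-\frac N2\log\det(I-B^\top B)\le N\|B\|_F^2=Na^2M\le\frac{M\log J}{16}.$$
Here we used $\|B\|\le1/2$ and $\ell\le\log J$. Let $B$ be uniform on $a\mathcal F$. By Fano's inequality, every rule for identifying $B$ errs with probability at least
$$1-\frac{\frac1{16}M\log J+\log2}{\frac14M\log J}\ge\frac12.$$
Apply this to the member of $a\mathcal F$ nearest to $\widehat B$. Since $s\ge s_*/3$ and $k\ge r$, we obtain
$$\max_B\mathbb E\|\widehat B-B\|_F^2\ge\frac{a^2M}8\gtrsim r\Big(1\wedge\frac{s_*\ell}N\Big).\qquad∎$$

*Proof of the lower bound in Theorem 4.2.* Choose
$$s=\lfloor s_*/4\rfloor,\qquad a^2=\frac18\Big(\frac1{s_*^2}\wedge\frac\ell N\Big).$$
Taking the constant in the theorem large enough ensures that $s\ge3\log(6k)$. Also, $\ell\asymp\log(er)$ because $s_*\le r^{1/3}$.

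Divide the columns into $s$ blocks of size $J$, and draw the rows of $B$ independently as follows. For row $i$, choose a uniform sign $\theta_i$ and one uniform position in each block. Put $a\theta_i$ at those positions and zero elsewhere. Set
$$x=Bv+\sqrt{1-sa^2}\,\xi,$$
where $\xi$ is an independent standard Gaussian vector.

The number of nonzero entries in a column is binomial with mean $s$. By Chernoff's bound, the event $\mathcal E$ that no column has more than $2s$ such entries has probability at least $1-ke^{-s/3}\ge5/6$. On $\mathcal E$, we have $\|B\|\le\sqrt2\,sa\le1$, so $\|C\|\le3\omega$. The row and column sums of $q$th powers in (C.1) are at most $1+2sa^q\le R$. The problem thus belongs to the class whenever $\mathcal E$ occurs.

We next show that the signs cannot be recovered. Let $p_w$ be the density of $(x_i,v)$ when row $i$ of $B$ equals $w$, and let $p_0$ be the standard Gaussian density. The covariance under $p_w$ is $I+\mathcal H(w^\top)$, and Gaussian integration gives
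$$\int\frac{p_wp_{w'}}{p_0}=\det\big(I-\mathcal H(w^\top)\mathcal H(w'^\top)\big)^{-1/2}=(1-\langle w,w'\rangle)^{-1}.$$
Let $\mathbb P_\pm$ be the law of the $N$ samples of $(x_i,v)$ given $\theta_i=\pm1$, averaged over the positions. Let $\mathbb P_0$ have density $p_0^{\otimes N}$. Two independent choices of positions overlap in $V\sim\operatorname{Bin}(s,1/J)$ places. Since $a^2V\le1/2$,
$$1+\chi^2(\mathbb P_\pm\|\mathbb P_0)=\mathbb E(1-a^2V)^{-N}\le\mathbb Ee^{2Na^2V}\le\exp\Big(\frac sJe^{2Na^2}\Big)\le1.01.$$
The last step uses $s/J\le r^{-1/3}/1000$ and $e^{2Na^2}\le(er)^{1/4}$. Total variation is at most $\frac12\sqrt{\chi^2}$, so $\mathbb P_+$ and $\mathbb P_-$ are within $0.1$ of each other.

Given the samples of $v$, the other coordinates of $x$ and the perturbations are independent of $\theta_i$ and of the samples of $x_i$. Every estimator $\widehat\theta_i$ therefore errs with probability at least $1/3$. Consequently,
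$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\#\{i:\widehat\theta_i\ne\theta_i\}\big]\ge k/3-k/6=k/6. \tag{C.2}$$

Finally, take $y_\pm=\pm\sqrt\omega\,(1,\dots,1)^\top$, for which $\|h\|^2=\omega k\le r$. For $i\le k$, (C.1) shows that the $i$th coordinate of $\upsilon_1^*(y_+)-\upsilon_1^*(y_-)$ is $c'sa\theta_i$, where $c'=2\omega^{3/2}/(1+\omega)$. Given any method $\widehat f$, let $\widehat\theta_i$ be the sign of the $i$th coordinate of $\widehat f(y_+)-\widehat f(y_-)$. Then
$$(c'sa)^2\,\#\{i:\widehat\theta_i\ne\theta_i\}\le2\sum_\pm\|\widehat f(y_\pm)-\upsilon_1^*(y_\pm)\|^2 .$$
Multiply by $\mathbf 1_{\mathcal E}$, take expectations and use (C.2). This gives
$$\mathfrak R_{\rm fix}\gtrsim ks^2a^2\gtrsim r\Big(1\wedge\frac{s_*^2\log(er)}N\Big).\qquad∎$$
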